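# HOW UPPER TRIANGULAR CAN A SET OF MATRICES BE MADE? THE WORST CASE OF THE SIMULTANEOUS GENERALIZED SCHUR DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simultaneous generalized Schur decomposition moves as much as possible of the squared Frobenius norm of $K$ matrices of size $R\times R$ into their upper triangles, by a common orthogonal equivalence. We ask which fraction can always be reached. For real matrices with $K\le R$, the answer is $1/2+\Theta(K^{-1/2})$, uniformly in $R$. More precisely, we determine the worst case, up to absolute constants, for every prescribed set of 3-mode singular values. This refined result holds for real matrices when $K\le R$ and for complex matrices when $K\le R^2$. Next, we give a polynomial-time algorithm that, for arbitrary real matrices, approximates the optimal difference between the upper and lower parts within a factor $O(\log 2K)$. Finally, deciding whether three real matrices, which may be singular, have an exact decomposition is complete for the existential theory of the reals.

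**Key words.** multilinear algebra, generalized Schur decomposition, simultaneous triangularization, noncommutative Grothendieck inequality

**AMS subject classifications.** 15A21, 15A60, 15A69, 68Q17

## 1. Introduction.

One real matrix, or two complex matrices, can always be triangularized by an orthogonal, respectively unitary, equivalence. Larger sets generally allow only an approximate triangularization. De Lathauwer, De Moor, and Vandewalle [6] made this problem, the *simultaneous generalized Schur decomposition* (SGSD), the central step of a method for the canonical decomposition of tensors.

We start with some definitions. Let $V_1,\dots,V_K\in\mathbb R^{R\times R}$, with $R\ge2$, be the slices of a nonzero tensor $\mathcal V$, and put $m=\sum_k\|V_k\|^2$. For orthogonal $Q$ and $Z$, the objective functions of [6] are
$$g(Q,Z)=\sum_k\sum_{i\le j}(QV_kZ)_{ij}^2,\qquad h(Q,Z)=\sum_k\sum_{i>j}(QV_kZ)_{ij}^2 .$$
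We call
$$\Gamma=\max_{Q,Z}\,\bigl(g(Q,Z)-h(Q,Z)\bigr)$$
the *gain* of $\mathcal V$. Since $g+h=m$, the best SGSD places a fraction $\frac12+\frac{\Gamma}{2m}$ of the squared norm in the upper triangles. Random $Q$ and $Z$ give $g-h=m/R$ on average, and an exact SGSD corresponds to $\Gamma=m$.

*Example 1.* Let $R=2$, let $V_1=I$, and let $V_2$ be the rotation over $\pi/2$. All unit vectors $q,z$ satisfy $(q^TV_1z)^2+(q^TV_2z)^2=1$. Hence $g=3$ and $h=1$ for all $Q$ and $Z$, and optimization achieves nothing.

*Example 2.* For any $\mathcal V$, diagonalize the slice of largest norm. Reversing the order of the rows and columns exchanges the strictly upper and lower parts of all slices. For one of the two orders, $g-h$ is therefore at least the squared norm of the diagonals. It follows that
$$\Gamma\ge m/K. \tag{1.1}$$

Our question is how small $\Gamma$ can be. Is (1.1) essentially the truth, or does the simultaneous treatment of the slices always give more, even if the data satisfy no model at all?

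Section 2 reviews earlier work and states the answer. In section 3 we relate the gain to the norm of a bilinear form. This norm is bounded from below in section 4, and section 5 shows that the bound is sharp. Section 6 contains an algorithm, and section 7 deals with exact decompositions.

Our contributions are the following.

- For $K\le R$, we improve (1.1) to the optimal order $m/\sqrt K$, and we find the worst case for all prescribed 3-mode singular values, up to absolute constants.
- For arbitrary real tensors, we approximate the gain in polynomial time within a factor $O(\log 2K)$, independent of $R$.
- We prove that the existence of an exact SGSD is $\exists\mathbb R$-complete for three, possibly singular, matrices.

A word on notation. We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the associated scalar product, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the semidefinite order. A *contraction* is a matrix with $\|X\|_2\le1$. Matrices are real unless stated otherwise. In the complex case, read unitary, Hermitian, conjugate transpose, and squared modulus for orthogonal, symmetric, transpose, and squared entry.

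## 2. The gain of an SGSD.

The error analyses in [4, 6] concern data close to an exact model. Dmytryshyn [7] determined which configurations of matrices always have an exact quasi-triangular form; three matrices under a common equivalence are not among them. We know of no earlier worst-case bound of better order than (1.1), and of no algorithm for the SGSD with a nontrivial approximation guarantee on arbitrary data.

The closest results come from graph theory. Berger and Shor [2] showed that an oriented graph of maximum degree $d$ has an acyclic subgraph with a fraction $1/2+\Omega(d^{-1/2})$ of its arcs. Charikar, Makarychev, and Makarychev [3] approximated the advantage over a random ordering by means of the cut norm, and section 3 follows their strategy. The noncommutative cut norm and its relation to Haagerup's inequality [11] were studied in [1]. The scale $K^{-1/2}$ also appears in Hastings' bound for quantum expanders [12]. That bound is spectral, and in general a large spectral norm does not imply a large cut norm [1].

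Let $G=(\langle V_k,V_l\rangle)_{k,l}$ be the Gram matrix of the slices. Its eigenvalues are the squares of the 3-mode singular values $\sigma_k$ of $\mathcal V$ [5]. Thus
$$\|G\|=\Bigl(\sum_k\sigma_k^4\Bigr)^{1/2}\ge\frac m{\sqrt K},$$
with equality when all $\sigma_k$ are equal.

**THEOREM 2.1.** *There are absolute constants $c,C>0$ with the following properties.*

(i) *If $\mathcal V$ is real and $K\le R$, or if $\mathcal V$ is complex and $K$ is arbitrary, then $\Gamma\ge c\,\|G\|$.*

(ii) *Let $K\le R^2$ and let $\sigma_1,\dots,\sigma_K\ge0$ be given, not all zero. Over either field, there is a tensor with these 3-mode singular values for which $\Gamma\le C\,\|G\|$.*

*In particular, for $K\le R$ the minimum of $\Gamma/m$ over all real tensors lies between $c/\sqrt K$ and $C/\sqrt K$.*

The condition $K\le R$ holds after the dimensionality reduction in [6, section 3]. In the real case some restriction on $K$ is necessary; see Remark 3.

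## 3. SGSD and discrepancy.

For symmetric $X$ and $Y$, define
$$\Phi(Y)=\sum_kV_kYV_k^T,\qquad b(X,Y)=\langle X,\Phi(Y)\rangle-\frac m{R^2}\operatorname{tr}X\operatorname{tr}Y .$$
The *discrepancy* $\Delta$ is the maximum of $|b(X,Y)|$ over symmetric contractions. We put
$$D=\Delta+m/R .$$
Let $q_i^T$ be the rows of $Q$ and $z_j$ the columns of $Z$. Then $\sum_k(QV_kZ)_{ij}^2=m/R^2+b(q_iq_i^T,z_jz_j^T)$, so that
$$g-h=\frac mR+2\sum_{i\le j}b(q_iq_i^T,z_jz_j^T). \tag{3.1}$$

**THEOREM 3.1.** *Over either field, with $\ell=\lceil\log_2(2m/\Gamma)\rceil\le\lceil\log_22K\rceil$, we have*
$$\frac mR+\frac\Delta{32}\le\Gamma\le4\ell D .$$

*Proof.* Let $X,Y$ be symmetric contractions with orthonormal eigenbases $\{e_p\}$ and $\{e'_q\}$. Define
$$F(S,S')=\sum_{i\le j}\sum_{p,q}s_{ip}\,s'_{jq}\;b(e_pe_p^T,e'_qe_q'^T).$$
If $S,S'$ are permutation matrices, then by (3.1) the corresponding orderings of the eigenbases give $g-h=m/R+2F(S,S')$. Since $F$ is bilinear, Birkhoff's theorem allows us to replace doubly stochastic $S,S'$, one after the other, by permutation matrices without decreasing $F$.

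Write $X=\xi I+2X_0$ and $Y=\xi'I+2Y_0$, where $|\xi|,|\xi'|\le1$ and $X_0,Y_0$ are traceless contractions with eigenvalues $x_p,y_q$. Put
$$\phi_i=\operatorname{sign}(R+1-2i),\qquad f_j=\phi_1+\dots+\phi_j=\min(j,R-j).$$
For signs $\varepsilon,\varepsilon'$ and a vector $\psi\in[-1,1]^R$ with zero sum, the matrices with entries
$$s_{ip}=(1+\varepsilon\phi_ix_p)/R,\qquad s'_{jq}=(1+\varepsilon'\psi_jy_q)/R \tag{3.2}$$
are doubly stochastic. As $b(I,I)=0$, they satisfy
$$R^2F=\varepsilon\,b(X_0,I)\sum_jf_j+\varepsilon'\,b(I,Y_0)\sum_jj\psi_j+\varepsilon\varepsilon'\,b(X_0,Y_0)\sum_jf_j\psi_j .$$
The maximum over the signs is at least the modulus of each of the three terms: fix the sign of that term and average over the remaining choice.

We use two vectors $\psi$. For $\psi=\phi$ we have $\sum f_j=-\sum j\psi_j=\lfloor R^2/4\rfloor\ge R^2/5$. The second vector equals $1$ at the $\lfloor R/2\rfloor$ largest $f_j$, equals $-1$ at the $\lfloor R/2\rfloor$ smallest, and vanishes elsewhere. The sorted $f_j$ are $0,1,1,2,2,\dots$, so $\sum f_j\psi_j$ equals $(R^2-1)/8$ for odd $R$, and $R^2/8$ or $(R^2+4)/8$ for even $R$. This is at least $R^2/11$.

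If $F^*$ is the largest of the eight values of $F$ so obtained, then
$$|b(X,Y)|\le4|b(X_0,Y_0)|+2|b(X_0,I)|+2|b(I,Y_0)|\le64F^*. \tag{3.3}$$
This proves the lower bound.

For the upper bound, fix $Q,Z$ and bisect $\{1,\dots,R\}$ recursively, $\ell$ times. Each bisection determines a rectangle below the diagonal, with rows in the second half and columns in the first half. On one level, let $P_s$ and $P'_s$ be the projectors onto the spans of the corresponding $q_i$ and $z_j$. The $P_s$ are mutually orthogonal, and so are the $P'_s$. With independent random signs $\varepsilon_s$,
$$\Bigl|\sum_sb(P_s,P'_s)\Bigr|=\Bigl|\mathbb E\,b\Bigl(\sum_s\varepsilon_sP_s,\sum_s\varepsilon_sP'_s\Bigr)\Bigr|\le\Delta .$$
The final intervals have length at most $\lceil R2^{-\ell}\rceil$, so at most $R^22^{-\ell-1}$ positions below the diagonal remain uncovered. Hence
$$h\ge\frac m{R^2}\Bigl(\binom R2-R^22^{-\ell-1}\Bigr)-\ell\Delta .$$
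This gives $\Gamma\le m/R+2^{-\ell}m+2\ell\Delta$, and $2^{-\ell}m\le\Gamma/2$. The estimate for $\ell$ follows from (1.1). □

## 4. Lower bounds for the discrepancy.

In the proofs of this section we scale $\mathcal V$ so that $m=R$.

### 4.1. A factorization.

A *density matrix* is a positive semidefinite matrix of trace one. Haagerup's theorem [11] (see also [1, Theorem 3.5]) states the following. For a bilinear form $\tilde b$ on complex matrices, bounded by $M$ on contractions, there are density matrices $W_1,\dots,W_4$ such that
$$|\tilde b(X,Y)|\le M\,(\operatorname{tr}W_1X^*X+\operatorname{tr}W_2XX^*)^{1/2}(\operatorname{tr}W_3Y^*Y+\operatorname{tr}W_4YY^*)^{1/2}.$$

We apply this to the complex bilinear extension of $b$; in the real case the arguments are first symmetrized. Splitting both arguments into real and imaginary parts (Hermitian parts, in the complex case) gives $|\operatorname{Re}\tilde b|\le2\Delta$ on contractions. By a change of phase, we may take $M=2\Delta$. After averaging the density matrices in pairs, and taking real parts in the real case, we obtain density matrices $W,W'$ with
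$$|b(X,Y)|\le4\Delta\,(\operatorname{tr}WX^2)^{1/2}(\operatorname{tr}W'Y^2)^{1/2} \tag{4.1}$$
for all symmetric $X,Y$.

We also need an identity. An orthonormal basis $\{Y_i\}$ of the real symmetric matrices satisfies $\sum_iY_iNY_i=\frac12((\operatorname{tr}N)I+N^T)$ for every square $N$. Hence, also for rectangular slices,
$$\sum_i\langle V_kY_iV_k^T,V_lY_iV_l^T\rangle=\tfrac12\Bigl(\langle V_k,V_l\rangle^2+\operatorname{tr}\bigl((V_k^TV_l)^2\bigr)\Bigr). \tag{4.2}$$
For a basis of the Hermitian matrices, the right-hand side is simply $|\langle V_k,V_l\rangle|^2$. The extra term in (4.2) can be negative, which makes the real case the harder one.

### 4.2. The Gram matrix.

**LEMMA 4.1.** *For all $K$, real tensors satisfy $\|G\|\le252\,\Delta+18\,m/\sqrt R$, and complex tensors satisfy $\|G\|\le84\,\Delta+6\,m/R$.*

*Proof.* Let $P_0$ be the spectral projector of $RW$ for the interval $[0,1]$, and let $P_s$, $s\ge1$, be the one for $(2^{s-1},2^s]$. Their ranks $n_s$ satisfy $\sum_s2^sn_s\le3R$. Define $P'_t$ and $n'_t$ in the same way from $W'$. Then $G=\sum_{s,t}G^{st}$, where $G^{st}$ is the Gram matrix of the blocks $P_sV_kP'_t$.

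Fix $s,t$, regard these blocks as $(n_s\times n'_t)$-matrices $U_k$, and put
$$n=\min(n_s,n'_t),\qquad\beta=4\Delta\,2^{(s+t)/2}/R,\qquad r=\sqrt{n_sn'_t}\,/R .$$
Consider the form $\langle X,\sum_kU_kYU_k^T\rangle$ on symmetric matrices, with respect to Frobenius norms. It is the sum of a restriction of $b$ and a rank-1 form of norm $r$. The restriction has rank at most $n^2$ and, by (4.1), operator norm at most $\beta$. The sum therefore has operator norm at most $\beta+r$ and Hilbert–Schmidt norm $\nu\le n\beta+r$.

In the complex case, $\|G^{st}\|=\nu$. In the real case, (4.2) gives $\|G^{st}\|^2=2\nu^2-\tau$, where
$$\tau=\sum_{k,l}\operatorname{tr}\bigl((U_k^TU_l)^2\bigr)=\sum_{k,l}\operatorname{tr}\bigl((U_lU_k^T)^2\bigr).$$
From the first expression,
$$|\tau|\le\sum_{k,l}\|U_k^TU_l\|^2=\Bigl\|\sum_kU_kU_k^T\Bigr\|^2\le n'_t(\beta+r)^2 .$$
The second expression gives the same bound with $n_s$. Thus
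$$\|G^{st}\|\le\sqrt2\,(n\beta+r)+\sqrt n\,(\beta+r)\le3n\beta+3\sqrt R\,r .$$

It remains to sum over $s,t$. Using $n\le n_s$ for $t\le s$ and $n\le n'_t$ otherwise, we find
$$\sum_{s,t}2^{(s+t)/2}\,n\le2\cdot3R\sum_{d\ge0}2^{-d/2}\le21R .$$
Hence $\sum_{s,t}n\beta\le84\Delta$. By the Cauchy–Schwarz inequality, $\sum_s\sqrt{n_s}$ and $\sum_t\sqrt{n'_t}$ are at most $\sqrt{6R}$, so that $\sum_{s,t}r\le6$. □

### 4.3. Anticommuting slices.

For real tensors we still have to bound $m/\sqrt R$ by a multiple of $D$. The obstacle is the cancellation in (4.2), which occurs in Example 1 and in the multiplication tables of the quaternions and octonions. Hurwitz's theorem excludes such tables in higher dimensions [19]. We need a variant of its anticommutation argument that tolerates errors.

**LEMMA 4.2.** *Let $\mathcal T\in\mathbb R^{R\times R\times R}$ have slices $T_k$, and let its three matrix unfoldings be contractions. If*
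$$\|\mathcal T\|^2\ge(1-\theta)R\qquad\text{and}\qquad\tfrac12\sum_{k,l}\|T_k^TT_l+T_l^TT_k\|^2\le\theta R,$$
*then $\theta\ge1/367$.*

*Proof.* Let $E_1,E_2,E_3$ be the three mode spaces, and let $\rho_n=T_{(n)}T_{(n)}^T\preceq I$ be the Gram matrix of the $n$th unfolding. Contracting $\mathcal T$ with a vector $u$ in one mode space gives two mutually transposed maps between the other two. We denote both by $L_u$. For $u,v$ in different spaces, $L_uv=L_vu$.

The number $\tau=\sum t_{ijk}t_{ij'k'}t_{i'j'k}t_{i'jk'}$ does not change when the modes are permuted. For independent standard Gaussian vectors $u,u'$ in the same space,
$$\mathbb E\|L_uL_{u'}+L_{u'}L_u\|^2=2(\|\rho_n\|^2+\tau),$$
where $E_n$ is the intermediate space of the products. The second hypothesis says that $\|\rho_1\|^2+\tau\le\theta R$. Moreover, $\|\mathcal T\|^4/R\le\|\rho_n\|^2\le\|\mathcal T\|^2\le R$, so the three numbers $\|\rho_n\|^2$ differ by at most $\theta R$. In terms of the norm $|M|=(\mathbb E\|M\|^2/R)^{1/2}$ on random matrices, we obtain in all modes
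$$|L_uL_{u'}+L_{u'}L_u|\le\eta:=2\sqrt\theta . \tag{4.3}$$

Call a random vector *admissible* if $\mathbb Euu^T\preceq I$. Such a vector satisfies $\mathbb EL_u^TL_u\preceq I$ and $\mathbb EL_uL_u^T\preceq I$. Consequently, multiplication on either side by an independent $L_u$ does not increase $|\cdot|$. Also, $L_uv$ is admissible if $u,v$ are independent and admissible. Finally, (4.3) remains valid for independent admissible $u,u'$, because the squared norm is a positive semidefinite quadratic form in each of them.

Write $M\sim_dN$ if $|M-N|\le d\eta$. In a product of factors $L_u$ with independent admissible vectors, we may thus exchange two adjacent factors from the same space at the price of a sign and an error $\eta$.

Take independent standard Gaussian vectors $x\in E_1$, $y_1,\dots,y_4\in E_2$, and $z_1,z_2\in E_3$. Put $\tilde y=L_{z_1}L_{z_2}y_1\in E_2$ and $z=L_{y_2}x\in E_3$. On $E_1$, define
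$$J=L_{z_1}L_{z_2},\qquad A=L_{y_1}L_{y_2},\qquad B=L_{y_3}L_{y_4},\qquad\tilde A=L_{\tilde y}L_{y_2}.$$
Then
$$(JA-\tilde A)\,x=(L_{z_1}L_{z_2}L_z-L_zL_{z_1}L_{z_2})\,y_1 .$$
On each side the Gaussian vector is independent of the matrix, so both matrices have the same norm $|\cdot|$. Two exchanges give $JA\sim_2\tilde A$. It follows that
$$AJ\sim_2(JA)^T\sim_2\tilde A^T\sim_1-\tilde A\sim_2-JA .$$
In the same way, $BJ\sim_7-JB$. On the other hand, four exchanges move $B$ past $A$ or $\tilde A$. Therefore
$$JAB\sim_2\tilde AB\sim_4B\tilde A\sim_2BJA\sim_7-JBA\sim_4-JAB,$$
so that $2|JAB|\le19\eta$, that is, $|JAB|^2\le361\,\theta$.

For a bound in the other direction, let $M$ be a product of independent Gaussian factors and $L_u$ a further such factor, with domain $E_n$. Since $\mathbb EMM^T\preceq I$,
$$\mathbb E\|M\|^2-\mathbb E\|L_uM\|^2=\operatorname{tr}\bigl((I-\rho_n)\,\mathbb EMM^T\bigr)\le\operatorname{tr}(I-\rho_n)\le\theta R .$$
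Six steps, starting from $M=I$, give $|JAB|^2\ge1-6\theta$. Hence $367\,\theta\ge1$. □

**LEMMA 4.3.** *If $\mathcal V$ is real and $K\le R$, then $m/\sqrt R\le3303\,D$.*

*Proof.* By adding zero slices, we may assume that $K=R$. We will shrink $\mathcal V$ in each mode until Lemma 4.2 applies.

Let $\rho=\sum_kV_kV_k^T$ and $\rho'=\sum_kV_k^TV_k$. We have $b(X,I)=\langle X,\rho-I\rangle$ and $\operatorname{tr}\rho=R$. Hence the positive part of $\rho-I$ has trace at most $\Delta/2$, and the same holds for $\rho'$. Define $A=\max(1,\rho)^{-1/2}$ and $B=\max(1,\rho')^{-1/2}$ as matrix functions, and let $U_k=AV_kB$. Then $\sum U_kU_k^T\preceq I$, $\sum U_k^TU_k\preceq I$, and
$$R\ge\sum_k\|U_k\|^2\ge R-\operatorname{tr}\bigl((I-A^2)\rho\bigr)-\operatorname{tr}\bigl((I-B^2)\rho'\bigr)\ge R-\Delta .$$
An orthogonal transformation in the third mode does not change $\Phi$. We may therefore assume that the $U_k$ are mutually orthogonal. Put
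$$\lambda_k=\|U_k\|^2,\qquad a_{kl}=\tfrac12\|U_k^TU_l+U_l^TU_k\|^2 .$$

Choose weights $w_k\ge0$ with $w_k^2\lambda_k\le1$. Let $\Psi(Y)=\sum_kw_kU_kYU_k^T$ and $X_i=\Psi(Y_i)$, with $\{Y_i\}$ as in (4.2). Extend $\{Y_i\}$ to an orthonormal basis of all matrices, and change to the basis of matrix units $E_{pq}$. This gives
$$\sum_iX_i^2\preceq\sum_{p,q}\Psi(E_{pq})\Psi(E_{pq})^T=\sum_kw_k^2\lambda_kU_kU_k^T\preceq I .$$
Also $\sum_iY_i^2\preceq RI$. Both bounds persist for $AX_iA$ and $BY_iB$. By (4.1) and the Cauchy–Schwarz inequality,
$$\sum_ib(AX_iA,BY_iB)\le4\Delta\sqrt R .$$
The trace terms subtracted in this sum add up to
$$\frac1R\operatorname{tr}\bigl(A^2\Psi(B^2)\bigr)\le\frac1R\sum_kw_k\lambda_k\le\frac1R\sum_k\sqrt{\lambda_k}\le1 .$$
The other terms are evaluated by (4.2). Since $\sum_l\|U_k^TU_l\|^2\le\lambda_k$, we have $\sum_l\operatorname{tr}((U_k^TU_l)^2)\ge\sum_la_{kl}-\lambda_k$. Altogether,
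$$\sum_kw_k\Bigl(\lambda_k(\lambda_k-1)+\sum_la_{kl}\Bigr)\le\mu:=8\Delta\sqrt R+2. \tag{4.4}$$

We use (4.4) twice. First take $w_k=1/\lambda_k$ if $\lambda_k>1$, and $w_k=0$ otherwise. This gives $\sum_k\max(\lambda_k-1,0)\le\mu$, and hence $\sum_k\min(\lambda_k,1)\ge R-\Delta-\mu$. Next take $w_k=d_k:=1/\max(1,\lambda_k)$. As $d_k\lambda_k(\lambda_k-1)\ge\lambda_k-1$, we get $\sum_{k,l}d_ka_{kl}\le\mu+\Delta$.

The slices $T_k=\sqrt{d_k}\,U_k$ therefore satisfy the hypotheses of Lemma 4.2 with $\theta R=\mu+\Delta$. Since $D=\Delta+1$, we conclude that $R/367\le\mu+\Delta\le9D\sqrt R$. □

*Proof of Theorem 2.1(i).* Lemmas 4.1 and 4.3 give $\|G\|\le60000\,D$ in the real case. Lemma 4.1 gives $\|G\|\le84\,D$ in the complex case. By Theorem 3.1, $\Gamma\ge D/32$. □

## 5. Sharpness.

We now show that randomly oriented slices are, up to a constant, the worst ones.

*Proof of Theorem 2.1(ii).* Let $O$ be uniformly distributed on $SO(n)$, or on $U(n)$, with $n=R^2$. Reshape its first $K$ columns into matrices $U_k$, and let $V_k=\sigma_kU_k$. For $\omega=(Q,Z)$ we can write
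$$\zeta_\omega:=g-h=\sum_k\sigma_k^2\langle U_k,S_\omega U_k\rangle .$$
Here $S_\omega$ applies the map $M\mapsto QMZ$, changes the signs below the diagonal, and transforms back. It is a self-adjoint isometry with trace $R$. Hence $\mathbb E\zeta_\omega=m/R\le\|G\|$.

With $d(\omega,\omega')=\|Q-Q'\|_2+\|Z-Z'\|_2$, we have $\|S_\omega-S_{\omega'}\|_2\le2d(\omega,\omega')$. As a function of $O$, the centered variable $\zeta_\omega-\zeta_{\omega'}$ is thus Lipschitz in the Frobenius norm, with constant $4\|G\|\,d(\omega,\omega')$.

On these groups, a $\Lambda$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24\Lambda^2))$ [15, Theorem 5.17]. The increments of $\zeta$ therefore have subgaussian norm at most $C_1\|G\|\,d(\omega,\omega')/R$. The parameter set has diameter at most 4 and, by a volume comparison, $\epsilon$-nets of size at most $(1+4/\epsilon)^{4R^2}$. Dudley's entropy inequality [20, section 8.1] yields
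$$\mathbb E\,\Gamma\le\frac mR+C_2\frac{\|G\|}R\int_0^4\sqrt{4R^2\log(1+4/\epsilon)}\,d\epsilon\le C\,\|G\| ,$$
where all constants are absolute. Some realization has $\Gamma\le C\|G\|$. □

*Remark 3.* For real tensors, Theorem 2.1(i) fails if $K$ is unrestricted. Let $R=2^n$. By the Hurwitz–Radon theorem [19], the product of a sum of $2n$ squares and a sum of $R$ squares is a sum of $R$ squares of bilinear forms. Splitting $x\in\mathbb R^R$ into groups of at most $2n$ coordinates, we obtain $K=R\lceil R/(2n)\rceil$ matrices with
$$\sum_k(x^TV_ky)^2=\|x\|^2\|y\|^2 .$$
As in Example 1, $g$ is constant and $\Gamma=m/R$. Hence $\Gamma/\|G\|\le\sqrt K/R$, which tends to zero.

## 6. An algorithm for the SGSD.

Naor, Regev, and Vidick [16, Theorem 1 and Remark 2] maximize any real bilinear form over pairs of orthogonal matrices in polynomial time, within any fixed factor larger than $2\sqrt2$. We apply their method to $b(\operatorname{sym}U,\operatorname{sym}U')$, where $\operatorname{sym}U=(U+U^T)/2$. The maximum equals $\Delta$, because contractions are convex combinations of orthogonal matrices.

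> **Algorithm 1. SGSD by rounding.**
>
> In: $V_1,\dots,V_K\in\mathbb R^{R\times R}$. Out: orthogonal $Q$ and $Z$.
>
> 1. Compute symmetric contractions $X,Y$ with $b(X,Y)\ge\Delta/3$, using [16].
> 2. Compute eigenbases of $X$ and $Y$. Among the eight pairs (3.2), select the one that maximizes $F$.
> 3. Replace $S$, and then $S'$, by a permutation matrix that maximizes $F$ (two linear assignment problems).
> 4. Use the eigenvectors, in these orders, as the rows of $Q$ and the columns of $Z$.

**THEOREM 6.1.** *For all $K$ and $R\ge2$, Algorithm 1 runs in polynomial time, and its output satisfies*
$$g-h\ge\frac\Gamma{400\lceil\log_22K\rceil},\qquad g\ge\Bigl(\frac12+\frac1{3200}\Bigr)\max_{Q,Z}g .$$
*If $K\le R$, it also satisfies $g-h\ge c'\|G\|$, for an absolute constant $c'>0$.*

*Proof.* By (3.3), the output has $g-h\ge m/R+\Delta/96\ge D/96$. Since $D\ge m/R$, inverse polynomial precision in the computations suffices to guarantee $g-h\ge D/100$. The first claim now follows from Theorem 3.1, and the last from Lemmas 4.1 and 4.3.

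If $\Gamma<m/2$, then $g\ge m/2\ge\frac23\max g$. If $\Gamma\ge m/2$, then $\ell\le2$ in Theorem 3.1, so that $g-h\ge m/1600$. This proves the second claim. □

The second guarantee marks a difference with graphs. For the maximum acyclic subgraph problem, where rows and columns share one ordering, exceeding the ratio $1/2$ by a constant is Unique-Games-hard [10].

## 7. Exact decompositions.

Section 6 approximates $g-h$, and one may wonder whether $h$ itself can be approximated. This would require recognizing the case $\min h=0$.

Under similarity, exact triangularization is possible by repeated deflation of common eigenvectors [14]. The SGSD reduces to that problem if the span of the slices contains a nonsingular matrix. For general matrix spaces, the difficulty of triangularization was raised in [13]. The version with row and column permutations of a single matrix is NP-complete [9].

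Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations.

**THEOREM 7.1.** *Deciding whether three square rational matrices have an exact real SGSD is $\exists\mathbb R$-complete. The complex version is NP-hard. In particular, unless $\mathrm P=\mathrm{NP}$, the value $\min h$ cannot be approximated within any finite factor in polynomial time, even for $K=3$.*

For linear maps $V_1,\dots,V_K:\mathsf X\to\mathsf Y$ and a subspace $S\subseteq\mathsf X$, put
$$\mathcal V(S)=\sum_kV_kS,\qquad f(S)=\dim\mathcal V(S)-\dim S .$$
The *width* $w\ge0$ is the minimum, over all complete flags of $\mathsf X$, of the largest value of $f$ on the flag.

Square matrices have an exact SGSD if and only if $w=0$. Indeed, the columns of $Z$ provide a suitable flag. Conversely, let $\{S_j\}$ be a flag with $f\le0$, and refine the chain $\{\mathcal V(S_j)\}$ to a complete flag. Its $j$th member contains $\mathcal V(S_j)$, so orthonormal bases adapted to the two flags give $Q$ and $Z$.

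Zero rows do not affect the width. After two zero columns have been appended, the width is zero if and only if the original width is at most 2. For one direction, place the zero columns first; for the other, project the flag onto $\mathsf X$.

The next lemma reduces the number of maps to three. It uses a block version of the leading-coordinate argument for monotone dimension expanders [8].

**LEMMA 7.2.** *Let $K\ge2$ and $\dim\mathsf Y\le\dim\mathsf X$. Define maps from $\mathsf X^K\oplus\mathsf Y^{K-1}$ to $\mathsf X^{K-1}\oplus\mathsf Y^K$ by*
$$\begin{aligned}
\hat V_1(x;y)&=(x_1,\dots,x_{K-1};\;y_1,\dots,y_{K-1},0),\\
\hat V_2(x;y)&=(x_2,\dots,x_K;\;0,y_1,\dots,y_{K-1}),\\
\hat V_3(x;y)&=(0,\dots,0;\;V_1x_1,\dots,V_Kx_K).
\end{aligned}$$
*Their width $\hat w$ satisfies $w\le\hat w\le w+1$.*

*Proof.* For a subspace of a direct sum, the $k$th *leading space* consists of the $k$th blocks of those vectors whose earlier blocks vanish. The dimensions of the leading spaces add up to the dimension of the subspace.

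Let $\hat S$ have leading spaces $S_1,\dots,S_K,H_1,\dots,H_{K-1}$. Let $\hat{\mathcal V}(\hat S)$ have leading spaces $S'_1,\dots,S'_{K-1},F_1,\dots,F_K$. The three maps preserve the order of the blocks, so
$$S_k+S_{k+1}\subseteq S'_k,\qquad H_k\subseteq F_k\cap F_{k+1},\qquad V_kS_k\subseteq F_k .$$
Put $S=\bigcap S_k$ and $F=\sum F_k$, so that $\mathcal V(S)\subseteq F$. The difference map $\bigoplus S_k\to\bigoplus S'_k$ has kernel isomorphic to $S$. Hence $\dim S\ge\sum\dim S_k-\sum\dim S'_k$. Adding the $F_k$ one at a time gives $\dim F\le\sum\dim F_k-\sum\dim H_k$. Therefore $f(S)\le\hat f(\hat S)$.

As $\hat S$ runs through a complete flag, $S$ grows from $0$ to $\mathsf X$ by at most one dimension per step. This proves $w\le\hat w$.

Conversely, if $F\supseteq\mathcal V(S)$, then $\hat S=S^K\oplus F^{K-1}$ is mapped into $S^{K-1}\oplus F^K$, so that $\hat f(\hat S)\le\dim F-\dim S$. Let $S\subset S^+$ be a step of an optimal flag, and start with $F=\mathcal V(S)$.

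First enlarge $F$ to $\mathcal V(S^+)$, inserting each new vector into the blocks $1,\dots,K-1$ in turn. After $i$ insertions of a vector, the space containing the image has gained $i+1$ dimensions. Then insert the new vector of $S^+$ into the blocks $1,\dots,K$. Here $i$ insertions cost at most $i$ dimensions. Throughout,
$$\hat f\le\dim\mathcal V(S^+)-\dim S\le w+1 .$$
When $S=\mathsf X$, enlarge $F$ to $\mathsf Y$ in the same way, with $\hat f\le\dim\mathsf Y-\dim\mathsf X\le0$. □

*Proof of Theorem 7.1.* Membership in $\exists\mathbb R$ is clear. It is $\exists\mathbb R$-hard to decide whether quadratic polynomials have a common zero in the unit ball [18]. Homogenize with a variable $u_0$, and add the equation $\|u\|^2+s^2=u_0^2$ with a slack variable $s$. It follows that it is $\exists\mathbb R$-hard to decide whether rational quadratic forms $u^TA_iu$ have a common zero $u\neq0$ in $\mathbb R^n$. Over $\mathbb C$ this problem is NP-hard, because the forms $u_i^2-u_1^2$ and $(\sum_ia_iu_i)^2$ encode the partition problem.

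We use the Veronese embedding, as Reineke did for quiver Grassmannians [17]. Let $\mathsf X_0$ be the space of symmetric matrices $N=N^T$ with $\operatorname{tr}(A_iN)=0$ for all $i$; here the transpose is not conjugated. A common zero exists if and only if $\mathsf X_0$ contains a rank-1 matrix. We may assume that $\mathsf X_0\ne0$.

Put $\mathsf X=\mathsf X_0^{2n}$ and $\mathsf Y=\mathbb R^n\oplus\mathbb R^n$. Consider the $4n^2$ maps that select one column of one of the $2n$ matrices and place it in one summand of $\mathsf Y$. Then $\mathcal V(S)=E\oplus E$, where $E$ is the sum of the column spaces of all matrices occurring in $S$.

If $u$ is a common zero, start a flag by inserting $uu^T$ into the $2n$ components in turn. After $j\ge1$ of these steps, $f=2-j$. From then on $\dim S\ge\dim\mathsf Y$, so $f\le0$. Hence $w\le1$.

If there is no common zero, every line $S$ has $\dim E\ge2$. Hence $w\ge3$.

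By Lemma 7.2, a common zero exists if and only if $\hat w\le2$. Append two zero columns to $\hat V_1,\hat V_2,\hat V_3$, and then as many zero rows as are needed to make them square. The resulting rational matrices are computable in polynomial time. They have an exact SGSD if and only if a common zero exists. The same argument applies over $\mathbb C$. □

*Remark 4.* The hard instances have a common null vector. They do not satisfy the linear independence assumptions of [6], under which exact data can be decomposed by an eigenvalue computation.

## 8. Conclusion.

We have determined, up to absolute constants, how upper triangular $K\le R$ real matrices can always be made. The worst-case gain is the Frobenius norm of their Gram matrix. It is thus at least of order $m/\sqrt K$, whereas the diagonalization of one slice guarantees $m/K$. A gain of this order can be found in polynomial time, and it is no evidence that the data follow a canonical model. At the other end of the scale, recognizing an exact SGSD is $\exists\mathbb R$-complete for three matrices.

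The constants that we obtain are small, and Algorithm 1 is meant as a theoretical guarantee. We have not determined the best constants, the largest range of $K$ for the real theorem, or whether the logarithm in Theorem 6.1 can be removed.
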